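\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Clock Auctions and the Need for a Second Bid:\\ Anonymous Mechanisms for Assigning One Resource\\ under Present Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A no-show penalty is both a price and a commitment device, so a present-biased agent may prefer a higher one. The two-bid penalty bidding mechanism (2BPB) of Ma, Meir, Parkes and Wu-Yan responds by letting the winner choose her terms in a second bid. We ask what else a truthful mechanism could do. We consider one resource, two or more agents, and all types whose subjective utility is continuous in the penalty and positive without one. Mechanisms are deterministic, measurable, dominant strategy, voluntary and anonymous, pay no subsidies, and do not waste the resource. We prove that, outside a null set of type profiles, every such mechanism is a \emph{clock auction}: contracts are withdrawn in an order that depends only on the agents who have already quit, and the last agent picks from what is left. Three further results hold in the same sense. If no loser can change the winner, the mechanism has the two-bid format. If showing up is free, it is 2BPB. If the winner has no choice of terms, it is the second price auction, and uses no penalties at all.
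\end{abstract}

\section{Introduction}

Suppose that a gym has one training slot left for Friday, and several members want it. The gym can charge for the slot, charge for missing it, or do both. Members disagree about which terms are harsher. One has an unpredictable schedule and would pay to avoid a penalty. Another expects to be tempted to stay at home, and wants the slot only if the penalty is large.

Ma, Meir, Parkes and Wu-Yan~\cite{MMPW} model this situation with present-biased agents. They observe that the contingent second price (CSP) mechanism~\cite{MMPZ}, which sets the penalty to the highest losing bid, has no dominant strategy for such agents. Their \emph{two-bid penalty bidding mechanism} (2BPB) treats the highest losing bid as a floor, and has the winner name her own penalty above it.

This repairs one auction. It leaves open whether the format is a convenience or a necessity. Could another mix of base payments and penalties be truthful with a single bid? Could a more elaborate mechanism compare agents' entire utility curves, and do something that no auction does? Types in this model are infinite-dimensional, so there seems to be room for many such designs. We show that under standard axioms there is very little.

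\subsection{Our results}

We study one resource and $n\ge2$ agents. A \emph{contract} is a penalty together with a base payment. A type is \emph{regular} if its subjective utility is continuous in the penalty and positive at penalty zero. We consider deterministic, measurable mechanisms that, on all regular types, have a dominant strategy equilibrium, satisfy voluntary participation, pay no subsidies, are anonymous, and do not waste the resource. The following statements hold for these mechanisms at almost every profile of regular types.

\begin{enumerate}[(1)]
\item \textbf{Every such mechanism is a clock auction} (Theorem~\ref{thm:main}). Contracts are withdrawn in some order, and an agent quits when she accepts none of those that remain. The order can be revised using the types of agents who have quit. The last agent chooses among the remaining contracts. Conversely, every clock auction is truthful, voluntary, anonymous and free of subsidies (Proposition~\ref{prop:converse}).
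\item If $n=2$, or if no loser can change the winner while still losing, then the order need never be revised, and the mechanism has the two-bid format (Theorem~\ref{thm:twobid}). Without this condition, revisions can be necessary with three agents (Example~\ref{ex:adaptive}).
\item 2BPB is the only such mechanism that never charges an agent who shows up (Theorem~\ref{thm:unique}).
\item The second price auction is the only such mechanism in which the winner's contract does not depend on her own report (Theorem~\ref{thm:onebid}). Thus any use of penalties requires a second bid. This is false for rational agents, for whom CSP is truthful.
\end{enumerate}

Present bias enters through two facts. There are types that want essentially one contract, and the pointwise maximum of two subjective utility functions is again a subjective utility function. The main difficulty is that, with three or more agents, changing a loser's report may change the winner. We handle this with a parity argument on a cube of type profiles (Lemma~\ref{lem:cube}).

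\subsection{Related Work}

The model is from~\cite{MMPW}, and builds on quasi-hyperbolic discounting with partial naivete~\cite{Laibson,OR}. That paper proves that 2BPB has dominant strategies, and gives no characterization. The closest results are those of Ma, Meir, Parkes and Zou~\cite{MMPZ} for rational agents. They show that CSP is unique among mechanisms that satisfy similar axioms and do not charge for use. Their profile-by-profile optimality theorem assumes generic input and an \emph{ordered payment space}. Here an ordered structure is a conclusion, and it consists of nested menus of contracts.

When a contract is just a price, Vickrey rules have several axiomatic characterizations~\cite{SS,Sakai,AS}. We borrow from Ashlagi and Serizawa~\cite{AS} the notion of anonymity in utility, and the device of copying a rival's type (Lemma~\ref{lem:basic}(ii)). For multidimensional types, Roberts' theorem~\cite{Roberts} requires unrestricted valuations, which rules out agents who are indifferent about which rival wins. Well-known characterizations for multidimensional auctions assume independence of irrelevant alternatives~\cite{LMN} or have two bidders~\cite{DS}. Forms of non-bossiness play a similar role in~\cite{MQ,PSZ}. Theorem~\ref{thm:main} uses none of these conditions, and we know of no earlier result that derives a clock auction over multidimensional contracts from our axioms.

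The auction formats themselves are not new. Two-bid mechanisms are an ordinal form of second-score auctions~\cite{Che,AC}. Clocks that adapt to rejected bids are studied by Milgrom and Segal~\cite{MS} for single-minded bidders. Our parity argument is a relative of the alternating sums over a cube of profiles that are used to study budget balance~\cite{Walker}.

\section{Preliminaries}

There is one resource, assigned in period~0, and there are $n\ge2$ agents. An agent's value for using it is $V=V^{(1)}+v^{(2)}$. The immediate value $V^{(1)}\in[-\infty,\infty)$ has distribution $F$ and is realized in period~1. The future value $v^{(2)}\ge0$ is a constant, which the agent believes she will discount by $\tilde\beta\in[0,1]$ when deciding whether to show up. We call $(F,v^{(2)},\tilde\beta)$ her \emph{type}. Her actual bias factor does not affect her report, so the results cover naive and sophisticated agents alike. As in~\cite{MMPW}, types satisfy
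\[
\text{(A1) }\ \E[V^+]>0,\qquad \text{(A2) }\ \E[V^+]<\infty,\qquad \text{(A3) }\ \E[V]<0 .
\]

Put $W=V^{(1)}+\tilde\beta v^{(2)}$ and $\delta=(1-\tilde\beta)v^{(2)}$. Facing penalty $z$, the agent expects to show up with probability $q(z)=\Prob[W\ge -z]$. Her \emph{subjective expected utility} is
\[
u(z)=\E[V\,\mathbf 1\{W\ge -z\}]-z(1-q(z)).
\]
By monotone convergence, $u(z)\to\E[V]$ as $z\to\infty$. We will often use the nondecreasing function
\begin{equation}\label{eq:G}
G(z)=u(z)+z=Q(z)+\delta q(z),\qquad\text{where } Q(z)=\E[(W+z)^+]=\int_{-\infty}^z q .
\end{equation}
To construct a type it suffices to specify $q$ and $\delta>0$, since any such pair is realized with, say, $\tilde\beta=1/2$ and $v^{(2)}=2\delta$. We use the same letter for a type and its utility function, although a mechanism may distinguish types with the same utility function.

A type is \emph{regular} if $u$ is continuous on $[0,\infty)$ and $u(0)>0$. This includes the exponential and uniform models of~\cite{MMPW} with $\tilde\beta>0$, and every type with atomless $F$ and $q(0)>0$. It excludes an agent who expects never to show up without a penalty. \emph{From now on, all types are regular.} The results apply to the restriction of any mechanism that is defined on a larger type space.

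A \emph{contract} $c=(z,y)\in\R_+^2$ has penalty $z$ and base payment $y$, and gives utility $u(c)=u(z)-y=G(z)-(z+y)$. Type $u$ \emph{accepts} $c$ if $u(c)>0$. The set $A(u)$ of accepted contracts is bounded, is open in $\R_+^2$, and contains $(0,0)$. We say that $u$ \emph{covers} $v$ if $A(v)\subseteq A(u)$.

For $0\le\eps<-\E[V]$, the \emph{shift} $u+\eps$ is the type obtained by adding $\eps/q(0)$ to $V^{(1)}$ on the event $W\ge0$. It is regular, and its utility for every contract is larger by $\eps$.

\begin{definition}[Almost everywhere]
A statement about lists of $k$ types holds \emph{almost everywhere} (a.e.) if, for every list $(u_1,\dots,u_k)$, it holds at $(u_1+\eps_1,\dots,u_k+\eps_k)$ for Lebesgue-almost all admissible $(\eps_1,\dots,\eps_k)$.
\end{definition}

\subsection{Two-Period Mechanisms}

A mechanism assigns the resource to at most one agent, sets base payments, and sets a penalty for the assigned agent. By the revelation principle we take reports to be types. Mechanisms are deterministic, so any tie-breaking is fixed in advance.

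\begin{definition}[Admissible mechanism]
A mechanism is \emph{admissible} if its truthful subjective utilities are Borel functions of the shifts of each profile, and it has the following properties.
\begin{enumerate}[(P1)]
\item \emph{Dominant strategies and voluntary participation.} Whatever the others report, a truthful report maximizes subjective utility and makes it nonnegative.
\item \emph{No subsidy.} Base payments and penalties are nonnegative.
\item \emph{Anonymity.} Permuting the types permutes the subjective utilities.
\item \emph{No waste.} The resource is assigned at almost every profile.
\end{enumerate}
\end{definition}

The second price auction and 2BPB are admissible. By (P1) and (P2), unassigned agents pay nothing and there is no deficit.

Fix an admissible mechanism. Given the list $S$ of her rivals' reports, an agent's \emph{menu} $M(S)$ is the set of contracts that she can obtain by some report. By (P1), type $u$ gets utility $\max\{0,\sup_{d\in M(S)}u(d)\}$. By (P3), this depends only on $u$ and the multiset $S$. The menu itself may depend on the agents' names, but all that we say about $M(S)$ holds for each naming.

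We say that $u$ \emph{beats} $S$ if $u$ accepts a contract in $M(S)$, and \emph{loses against} $S$ otherwise. A \emph{winner} of a profile is an agent who beats the rest. A winner is assigned the resource, so there is at most one. A contract $c$ is \emph{available against $S$} if every type that accepts $c$ beats $S$.

\begin{lemma}\label{lem:basic}
In an admissible mechanism:
\begin{enumerate}[(i)]
\item $M(S)$ lies in the closure of the set of contracts in $\Q_+^2$ that are available against $S$.
\item No member of $S$ accepts a contract in $M(S)$.
\item Almost every profile has a winner.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(z,y)\in M(S)$. Since $G$ is nondecreasing, a type that accepts some $(z',y')$ with $z'\le z$ and $z'+y'\ge z+y$ also accepts $(z,y)$. Such contracts are therefore available, and rational ones come arbitrarily close to $(z,y)$.

(ii) If a member $v$ did, then the profile $(v,S)$ would have two winners of type $v$.

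(iii) Fix a profile. Let $E_i$ be the set of shifts at which agent $i$ does not win, but wins after $\eps_i$ is raised by $1/k$, for all large $k$. This set is Borel, and it meets each line in direction $i$ at most once, so it is null. If $i$ is assigned but is not a winner, she is indifferent to her contract, and the shift lies in $E_i$. Now apply (P4).
\end{proof}

\section{Clock Auctions over Contracts}

In a clock auction, contracts are withdrawn from the bottom of a linear order until some agent has nothing acceptable left. We define the auction in terms of reports.

\begin{definition}[Clock auction]
A \emph{state} is a pair $(H,C)$, where $H$ is the multiset of reports of the agents who have exited and $C$ is the set of remaining contracts. A \emph{clock auction} consists of a catalog $C_0\subseteq\R_+^2$ and a linear order on $C$ for each state $(H,C)$. It starts at $(\emptyset,C_0)$. While at least two agents are present, it runs the following round.
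\begin{itemize}
\item For each present agent, with report $u$, let $C(u)$ be the set of contracts in $C$ that lie strictly above all of $C\cap A(u)$. These sets are nested. Let $C'$ be the largest.
\item The contracts in $C\setminus C'$ are withdrawn. The agents with $C(u)=C'$ exit. These are exactly the agents who accept no contract in $C'$.
\end{itemize}
If one agent is left, she is assigned the resource with a favorite contract from the closure of the remaining set. Otherwise the resource is not assigned. There are no other payments.
\end{definition}

We record one immediate property.
\begin{enumerate}
\item[(O)] The rounds that an agent survives do not change if her report is replaced by any report that accepts a contract remaining after those rounds.
\end{enumerate}

A \emph{two-bid mechanism} is a clock auction that uses a single order throughout. Each agent first bids a cut in this order, marking how high her accepted contracts reach. The highest bidder then chooses a contract from the closure of the set above the second highest cut.

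A mechanism \emph{agrees with} an auction if, at almost every profile, it assigns the resource to the same agent, with a contract that is one of her best choices in that auction.

\begin{example}\label{ex:known}
The catalog $\{(0,y)\}$, ordered by $y$, gives the second price auction. The catalog $\{(z,0)\}$, ordered by $z$, gives first bids $b(u)=\sup\{z\ge0:u(z)>0\}$, and lets the winner choose any penalty weakly above the second highest bid. In 2BPB the first bid is $z^0(u)=\max\{z\ge0:u(z)\ge0\}$. Since $b(u)\le z^0(u)\le b(u+\eps)$ for $\eps>0$, the two bids coincide at all but countably many shifts. Ties are null, so 2BPB agrees with this auction.
\end{example}

\begin{example}\label{ex:adaptive}
Let $C_0=\R_+^2$. Order contracts lexicographically by $(y,z)$ in the first round, and by $(z,y)$ afterwards. The base payment then rises until someone exits, after which the penalty rises. Bids in each round strictly increase with shifts, so ties are null and (P4) holds.

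Consider rational agents with $u_1(z)=4-z/2$, $u_2(z)=3-z/4$ and $u_3(z)=t-z/2$, where $0<t<3$. Agent~3 exits at base payment $t$. Agents 1 and 2 then accept penalties up to $8-2t$ and $12-4t$. So agent~2 wins if $t<2$, and agent~1 wins if $t>2$. Both outcomes persist under small shifts. In a two-bid mechanism, agent~3 cannot affect the comparison between the other two, so no two-bid mechanism agrees with this auction.
\end{example}

\begin{proposition}\label{prop:converse}
Every clock auction satisfies (P1)--(P3) on regular types.
\end{proposition}

\begin{proof}
(P2) and (P3) are immediate. For (P1), fix the reports of agent $i$'s rivals. Run the rounds ignoring $i$ until all of her rivals have exited, and let $C^*$ be the remaining set. If her report accepts a contract in $C^*$, the actual run is the same, and she receives a contract from $\overline{C^*}$. Otherwise she exits, in the first round whose remaining set in this run contains nothing that her report accepts.

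By continuity, her true type accepts a contract in $\overline{C^*}$ if and only if it accepts one in $C^*$. In that case it has a favorite, since $\{c:u(c)\ge0\}$ is compact. Truthful reporting therefore gives $\max\{0,\sup_{\overline{C^*}}u\}$, and no report gives more.
\end{proof}

\section{The Characterization}

\subsection{Two Properties of Present-Biased Types}

We first construct types that want essentially one contract. They have a small chance of a large future benefit, and nearly all of that chance is lost unless the penalty is high enough.

\begin{lemma}\label{lem:test}
Let $c=(z,y)$, $a=z+y$, and $\rho_j=(2a+6)/j$. For each integer $j\ge2$ there is a regular type $g_{c,j}$ with $\E[V]=-\infty$ such that:
\begin{enumerate}[(i)]
\item $g_{c,j}$ accepts every $(z',y')$ with $z'\ge z$ and $z'+y'<a+1/j$, and in particular accepts $c$.
\item If $g_{c,j}+2/j$ accepts $(z',y')$, then either $z'+y'<\rho_j$, or both $z'>z-\rho_j$ and $z'+y'<a+\rho_j$.
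\item A type that accepts $c$ covers $g_{c,j}+2/j$ for all large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(s)=0$ for $s<0$, and
\[
\phi(s)=1/j+a\min\{1,(1-j(z-s))^+\}\qquad\text{for } s\ge0 .
\]
Take $\delta=j(1+a)$ and $q=\phi/\delta\le1/j$, placing the remaining mass of $W$ at $-\infty$. This type is regular. By \eqref{eq:G}, $\phi(s)\le G(s)\le\phi(s)+s/j$ for $s\ge0$, which gives (i).

If $g_{c,j}+2/j$ accepts $(z',y')$, then
\[
z'+y'<(z'+3)/j+a\,\mathbf 1\{z'>z-1/j\}.
\]
Since $j\ge2$, this forces $z'<2a+3$, and (ii) follows.

For (iii), the function $G$ of a type that accepts $c$ satisfies $G(0)>\rho_j$ and $G((z-\rho_j)^+)>a+\rho_j$ for large $j$. As $G$ is nondecreasing, the type accepts both kinds of contract in (ii).
\end{proof}

It follows that $c$ is available against $S$ if and only if every $g_{c,j}$ beats $S$. Availability is therefore a Borel condition on the shifts of $S$.

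\begin{lemma}\label{lem:join}
For any regular types $u_1,u_2$ there is a regular type $u_1\vee u_2$ whose utility function is $\max\{u_1,u_2\}$.
\end{lemma}

\begin{proof}
Write $G_k=Q_k+\delta_kq_k$ as in \eqref{eq:G}, and fix $\delta>\max\{\delta_1,\delta_2\}$. For a nonnegative nondecreasing function $\psi$ on $\R$, let
\[
K\psi(z)=\int_0^\infty\delta^{-1}e^{-s/\delta}\,\psi(z-s)\,ds .
\]
Then $K\psi\le\psi$, and $K\psi$ is locally absolutely continuous with $\delta(K\psi)'=\psi-K\psi$ almost everywhere. Define
\[
G=\max\{G_1,G_2\},\qquad Q=KG,\qquad q=(G-Q)/\delta\ge0 .
\]
All three vanish at $-\infty$, so $Q(z)=\int_{-\infty}^zq$ and $G=Q+\delta q$. The function $q$ is right continuous and has only upward jumps. We show that it is nondecreasing and at most one.

Exchanging integrals gives $Q_k-KQ_k=\delta Kq_k$. Hence
\[
G_k-KG_k=\delta Kq_k+\delta_k(q_k-Kq_k)\le\delta q_k .
\]
Fix $z$, and choose $k$ with $G(z)=G_k(z)$. Since $Q\ge KG_k$, we get $q(z)\le q_k(z)\le1$. For $t>0$ we then have $G(z+t)-G(z)\ge G_k(z+t)-G_k(z)\ge tq_k(z)\ge tq(z)$, and so
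\[
\delta\,(q(z+t)-q(z))\ \ge\ tq(z)-\int_z^{z+t}q\ =\ o(t).
\]
The lower right derivative of $q$ is thus nonnegative everywhere. Since $q$ has no downward jumps, it is nondecreasing.

So $(q,\delta)$ defines a type with the required utility function. (A1) follows from $G(0)>0$, and (A2) from $Q(0)<\infty$. Its mean $\E[V]$ is the larger of the limits of $u_1$ and $u_2$, which gives (A3).
\end{proof}

We fix one such \emph{join} for each pair. The \emph{test types} are those generated from the $g_{c,j}$ with $c\in\Q_+^2$ by joins and rational shifts. There are countably many, and all of their shifts are admissible.

To apply Fubini's theorem we need a $\sigma$-finite space of types. Given a profile, close its types and the test types under joins and admissible rational shifts. Let $\Omega$ be the disjoint union, over this countable family, of the intervals of admissible shifts, with Lebesgue measure. We regard points of $\Omega$ as types. A statement about $k$ types holds almost everywhere if and only if it holds a.e.\ on $\Omega^k$ for every such $\Omega$. In the proofs below, $\Omega$ is fixed but arbitrary.

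\subsection{One Round of the Auction}\label{sec:round}

Fix an admissible mechanism and a state $(H,C)$ with $C\subseteq\Q_+^2$ and $r=n-|H|\ge2$. A type is \emph{active} if it accepts a contract in $C$. The state is \emph{sound} if, for a.e.\ list $S\in\Omega^r$ of active types, the profile $(H,S)$ has a winner in $S$. By Lemma~\ref{lem:basic}(iii), the initial state $(\emptyset,\Q_+^2)$ is sound.

\emph{Throughout this subsection the state is sound, and we omit $H$ from all lists.} Thus ``$u$ beats $S$'' means that $u$ beats $(H,S)$, and a list ``has a winner'' if one of the listed agents wins.

A list $B$ of $k<r$ active types is \emph{typical} if $(B,S)$ has a winner for a.e.\ list $S\in\Omega^{r-k}$ of active types. A set $\Omega'\subseteq\Omega$ is \emph{upward closed} if it contains every point of $\Omega$ that covers one of its members.

\begin{lemma}[Parity]\label{lem:cube}
Let $B$ be typical, let $\ell=r-|B|$, and let $\Omega'$ be an upward closed set of active types. Let $g$ be a test type and $0\le\alpha<\alpha'$. Suppose that $g+\alpha'$ loses against $(B,S')$ for a.e.\ $S'\in(\Omega')^{\ell-1}$. Then the following holds for a.e.\ $S\in(\Omega')^\ell$. If every contract accepted by a member of $B$ is accepted by $g+\alpha$ or by a member of $S$, then $(B,S)$ has a winner in $S$.
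\end{lemma}

\begin{proof}
Choose rationals $\gamma\ge\alpha$ and $\kappa>0$ with $\gamma+\kappa\le\alpha'$. Write a point of $\Omega'$ as $u=v+\eps_0+\eps_1$, where $v$ is the base of its interval, $\eps_0$ is a multiple of $\kappa$, and $0\le\eps_1<\kappa$. Let
\[
u^*=\big((v+\eps_0)\vee(g+\gamma)\big)+\eps_1 .
\]
This is a point of $\Omega$ with utility $\max\{u,\,g+\gamma+\eps_1\}$. Therefore
\begin{equation}\label{eq:raise}
A(u)\cup A(g+\alpha)\ \subseteq\ A(u^*)\ \subseteq\ A(u)\cup A(g+\alpha'),
\end{equation}
and $u^*\in\Omega'$. The map $u\mapsto u^*$ consists of countably many translations, so preimages of null sets are null.

For $J\subseteq\{1,\dots,\ell\}$, let $S^J$ be $S$ with $u_i$ replaced by $u_i^*$ for each $i\in J$. For a.e.\ $S$, and for all $J$ and $i$, the profile $(B,S^J)$ has a winner and $g+\alpha'$ loses against $(B,S^J_{-i})$. Fix such an $S$ that satisfies the condition in the statement. We count the pairs $(i,J)$ for which member $i$ of $S^J$ wins in $(B,S^J)$.

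By \eqref{eq:raise}, $u_i$ beats $(B,S^J_{-i})$ if and only if $u_i^*$ does. So $(i,J)$ is counted if and only if $(i,J\mathbin\triangle\{i\})$ is, and the count is even.

If $J\ne\emptyset$, every contract accepted by a member of $B$ is accepted by a member of $S^J$. By Lemma~\ref{lem:basic}(ii) no member of $B$ wins, so $J$ contributes exactly one pair. There are $2^\ell-1$ nonempty sets, an odd number. Hence $J=\emptyset$ contributes a pair as well.
\end{proof}

A \emph{ladder} over a test type $f$ is a list $(x_1,\dots,x_{r-1})$ with $x_k=f+\eta_k$ and $0<\eta_1<\dots<\eta_{r-1}$. We measure sets of ladders by Lebesgue measure on $\eta$. If $f$ is active then, by Fubini's theorem, all initial segments of almost every ladder are typical.

The next lemma says that if one agent of type $h$ beats many near copies of $f$, then one agent of type $f$ loses against many agents who cover $h$.

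\begin{lemma}\label{lem:ladder}
Let $f$ and $h$ be active test types, and suppose that $h$ beats a set of ladders over $f$ of positive measure. Then $f$ loses against a.e.\ $S\in\Omega^{r-1}$ whose members all cover $h$.
\end{lemma}

\begin{proof}
Let $\Omega'$ be the set of points that cover $h$. Choose a ladder that $h$ beats and whose initial segments are typical. We show for $k=r-1,\dots,1$ that $(x_1,\dots,x_k,S)$ has a winner in $S$ for a.e.\ $S\in(\Omega')^{r-k}$.

For $k=r-1$ this holds by the choice of ladder. If it holds for $k+1$, then $x_{k+1}=f+\eta_{k+1}$ loses against $(x_1,\dots,x_k,S')$ for a.e.\ $S'\in(\Omega')^{r-k-1}$. Lemma~\ref{lem:cube}, with $B=(x_1,\dots,x_k)$, $g=f$, $\alpha=\eta_k$ and $\alpha'=\eta_{k+1}$, gives the claim for $k$. The case $k=1$ says that $x_1$ loses against $S$, and then so does $f$.
\end{proof}

We can now read an order off the mechanism. For $c,c'\in C$, say that $c$ \emph{outranks} $c'$ if, for every $j$, there is a test type $f$ that accepts $c'$ such that $g_{c,j}$ beats a set of ladders over $f$ of positive measure. A linear order on $C$ is \emph{valid} if $c$ outranks $c'$ whenever $c>c'$. These notions involve only $H$ and test types, so they do not depend on $\Omega$.

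\begin{lemma}\label{lem:order}
A sound state has a valid order.
\end{lemma}

\begin{proof}
Let $f$ be an active test type and $\sigma>0$. For a.e.\ $0<\eta_1<\dots<\eta_r<\sigma$, the list $(f+\eta_1,\dots,f+\eta_r)$ has a winner. By Lemma~\ref{lem:basic}(ii) it is the last agent. Hence
\begin{equation}\label{eq:clones}
f+\sigma\text{ beats almost every ladder over $f$ with shifts below }\sigma .
\end{equation}

Let $D\subseteq C$ be finite and nonempty, and let $f_j=\bigvee_{c\in D}g_{c,j}$. The set $A(f_j+1/j)$ is the union of the sets $A(g_{c,j}+1/j)$. By \eqref{eq:clones}, for some $c\in D$ the type $g_{c,j}+1/j$ beats a set of ladders over $f_j$ of positive measure. The same $c$ works for infinitely many $j$. By Lemma~\ref{lem:test}(iii), each $g_{c,j_0}$ covers $g_{c,j}+1/j$ for large $j$. So $c$ outranks every element of $D$.

Placing $c$ on top and repeating with $D\setminus\{c\}$ gives an order on $D$ in which each contract outranks those below it. Do this for an increasing sequence of finite sets with union $C$, and pass to a subsequence along which every pairwise comparison is eventually constant. The limit is a valid order.
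\end{proof}

Lemma~\ref{lem:ladder} rules out a low contract when all rivals accept one common higher contract. An auction needs the same conclusion when they accept different ones.

\begin{lemma}\label{lem:sep}
Fix a valid order at a sound state. For a.e.\ $S\in\Omega^{r-1}$ and every $c'\in C$, if each member of $S$ accepts some $c\in C$ with $c\ge c'$, then $c'$ is not available against $S$.
\end{lemma}

\begin{proof}
If a member accepts $c'$ itself, this follows from Lemma~\ref{lem:basic}(ii). Otherwise each member $i$ accepts some $c_i>c'$. For a large $j$ she then covers $h_i+1/j$, where $h_i=g_{c_i,j}$. There are countably many choices of $(c',c_1,\dots,c_{r-1},j)$, so we may fix one.

By validity and Lemma~\ref{lem:ladder}, for each $i$ there is a test type $f_i$ that accepts $c'$ and loses against a.e.\ list whose members all cover $h_i$. Choose $j'$ such that every $f_i$ covers $g+\kappa$, where $g=g_{c',j'}$ and $\kappa=1/j'$. For nonempty $I\subseteq\{1,\dots,r-1\}$ and $\sigma>0$, let $\Omega(I,\sigma)$ be the set of points that cover $h_i+\sigma$ for some $i\in I$. This is an upward closed set of active types. Since $g+\kappa$ accepts $c'$, it suffices to prove that
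\begin{equation}\label{eq:outer}
\text{for all $I$ and $\sigma$,\quad $g+\kappa$ loses against a.e.\ }S\in\Omega(I,\sigma)^{r-1}.
\end{equation}

We use induction on $|I|$. The case $|I|=1$ holds by the choice of $g$ and $\kappa$. Let $|I|\ge2$, fix $\sigma$ and a rational $\alpha\in[0,\kappa)$, and put $f=(g+\alpha)\vee\bigvee_{i\in I}h_i$. Choose a ladder over $f$ with typical initial segments and $\eta_{r-1}<\min\{\sigma,\kappa-\alpha\}$, such that for every $0\le k\le r-1$ and every nonempty $I'\subsetneq I$,
\begin{equation}\label{eq:proper}
g+\kappa\text{ loses against }(x_1,\dots,x_k,S)\text{ for a.e.\ }S\in\Omega(I',\sigma)^{r-1-k}.
\end{equation}
Almost every ladder satisfies \eqref{eq:proper}. Indeed, for rational $0<\sigma'\le\min\{\eta_1,\sigma\}$ all the listed rivals lie in $\Omega(I',\sigma')$, so the induction hypothesis and Fubini's theorem apply.

Put $\eta_r=\kappa-\alpha$. We show for $k=r-1,\dots,0$ that
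\begin{equation}\label{eq:inner}
g+\alpha+\eta_{k+1}\text{ loses against }(x_1,\dots,x_k,S)\text{ for a.e.\ }S\in\Omega(I,\sigma)^{r-1-k}.
\end{equation}
For $k=r-1$ the list $S$ is empty, and this is \eqref{eq:proper}. Assume \eqref{eq:inner} for some $k\ge1$, and consider $S\in\Omega(I,\sigma)^{r-k}$. There are two cases.
\begin{itemize}
\item For some $i\in I$, no member of $S$ covers $h_i+\sigma$. Then $S\in\Omega(I\setminus\{i\},\sigma)^{r-k}$, and \eqref{eq:proper} for $k-1$ gives the claim for a.e.\ such $S$.
\item For every $i\in I$, some member of $S$ covers $h_i+\sigma$. Then every contract accepted by one of $x_1,\dots,x_k$ is accepted by $g+\alpha+\eta_k$ or by a member of $S$. Apply Lemma~\ref{lem:cube} with $B=(x_1,\dots,x_k)$ and the shifts $\alpha+\eta_k<\alpha+\eta_{k+1}$. Its hypothesis is \eqref{eq:inner}. For a.e.\ such $S$ the winner is in $S$, so $x_k$ loses against $(x_1,\dots,x_{k-1},S)$. So does $g+\alpha+\eta_k$, which $x_k$ covers.
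\end{itemize}
This proves \eqref{eq:inner} for $k-1$. The case $k=0$ shows that $g+\alpha$ loses against a.e.\ $S\in\Omega(I,\sigma)^{r-1}$. Finally, $A(g+\kappa)$ is the union of the sets $A(g+\alpha)$ over rational $\alpha<\kappa$, which gives \eqref{eq:outer}.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Characterization]\label{thm:main}
For one resource and $n\ge2$ agents with regular types, every admissible mechanism agrees almost everywhere with a clock auction.
\end{theorem}

\begin{proof}
Take any clock auction with catalog $\Q_+^2$ that uses a valid order at each state that is sound for some $\Omega$. One exists by Lemma~\ref{lem:order}. Now fix $\Omega$.

\smallskip\noindent\emph{Step 1: withdrawn contracts are unavailable.} We prove by induction on $\tau$ that the following holds at a.e.\ profile in $\Omega^n$.
\begin{enumerate}
\item[$(*)$] No contract withdrawn in rounds $1,\dots,\tau$ is available against the $n-1$ rivals of an agent who is present in round $\tau$.
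\end{enumerate}
By Lemma~\ref{lem:basic}(i), $(*)$ places that agent's menu in the closure of the set remaining after round $\tau$. Acceptance sets are open, so $(*)$ implies that an agent who exits in round $\tau$ is not a winner.

Assume $(*)$ for the earlier rounds. It remains to treat the contracts withdrawn in round $\tau$. Fix which agents exit in each earlier round, leaving $r\ge2$ agents. There are finitely many such patterns. By (O), the profiles with this pattern are exactly the pairs $(H,S)$ in which the exited reports $H$ lie in some set $\mathcal H$, and $S$ is any list of types that are active for the remaining set $C_H$. By Lemma~\ref{lem:basic}(iii) and the induction hypothesis, these profiles have a winner in $S$ outside a null set. By Fubini's theorem, $(H,C_H)$ is sound for all $H\in\mathcal H$ outside a null set.

For $\mathbf c=(c',c_1,\dots,c_{r-1})\in(\Q_+^2)^r$, let $E_{\mathbf c}$ be the Borel set of lists $(H,S')\in\Omega^{n-1}$ such that each member $i$ of $S'$ accepts $c_i$, and $c'$ is available against $(H,S')$. Let $E'_{\mathbf c}$ be the part of $E_{\mathbf c}$ that lies over those $H$ at which its section is null. Then $E'_{\mathbf c}$ is Borel and null, and so is $E'=\bigcup_{\mathbf c}E'_{\mathbf c}$. (In this way we avoid any need for the chosen orders to be measurable in $H$.)

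Suppose that $(H,C_H)$ is sound and $c'$ is withdrawn in round $\tau$. Then every present agent accepts a contract of $C_H$ weakly above $c'$. If $c'$ is available against the rivals $(H,S')$ of a present agent, then $(H,S')$ lies in some $E_{\mathbf c}$ with all $c_i\ge c'$. By Lemma~\ref{lem:sep}, the section of this set at $H$ is null, so $(H,S')\in E'$. This proves $(*)$.

\smallskip\noindent\emph{Step 2: $(*)$ implies agreement.} Almost every profile has a winner, and she never exits. She is therefore the last agent in the auction. Let $u$ be her type, $H$ the other reports, and $C_H$ the final set. By $(*)$, her menu lies in $\overline{C_H}$, and so does her contract.

It remains to show that her utility is at least $u(c)$ for each $c=(z,y)\in C_H$. The argument with (O) and Fubini's theorem also applies when one agent is left. It shows that, for $H$ outside a null set, a.e.\ point of $\Omega$ that accepts a contract in $C_H$ beats $H$. Hence, for every $j$, the type $g_{c,j}+1/j$ accepts some $d_j\in M(H)$. Members of $H$ accept all contracts near $(0,0)$. So by Lemma~\ref{lem:basic}(ii), $d_j$ is of the second kind in Lemma~\ref{lem:test}(ii) when $j$ is large. With $G$ denoting the function \eqref{eq:G} of $u$, her utility is at least
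\[
u(d_j)\ \ge\ G((z-\rho_j)^+)-(z+y)-\rho_j\ \longrightarrow\ u(c).
\]
By continuity, her contract is a favorite in $\overline{C_H}$.
\end{proof}

\section{The Role of the Second Bid}

Call a mechanism \emph{non-bossy} if an agent who is unassigned under two reports cannot change who is assigned by switching between them. She may still change the winner's contract, as she does in any second price auction.

\begin{theorem}[Two bids suffice]\label{thm:twobid}
An admissible mechanism that is non-bossy, or has $n=2$, agrees almost everywhere with a two-bid mechanism.
\end{theorem}

\begin{proof}
For $n=2$ a clock auction has only one round. Suppose that the mechanism is non-bossy. Take a valid order at the initial state, and use it throughout. By Step~2 above, it suffices to prove $(*)$. When $c'$ is withdrawn, each present agent has at least one rival who accepts some $c\ge c'$. So it is enough to show, for a.e.\ $S=(u_1,\dots,u_{n-1})$, that $c'$ is unavailable against $S$ whenever $u_1$ accepts some $c\ge c'$.

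Choose $j$ such that $u_1$ covers $g_{c,j}+2/j$. By Lemma~\ref{lem:sep} and Fubini's theorem, for a.e.\ such $u_1$ there are shifts $v_2,\dots,v_{n-1}$ of $g_{c,j}$, each by less than $1/j$, such that $c'$ is unavailable against $S'=(u_1,v_2,\dots,v_{n-1})$. By Lemma~\ref{lem:test}(iii), $g+1/j'$ loses against $S'$ for some $g=g_{c',j'}$. By voluntary participation, $g$ is then not assigned against $S'$.

Suppose that $c'$ is available against $S$. Then $g$ is assigned against $S$. Replace $u_2,\dots,u_{n-1}$ by $v_2,\dots,v_{n-1}$ one at a time. An agent of type $v_k$ is never assigned when $u_1$ is present: by voluntary participation, $u_1$ would accept her contract, contrary to Lemma~\ref{lem:basic}(ii). By non-bossiness $g$ remains assigned at every step, a contradiction.
\end{proof}

A present-biased agent may accept low and high penalties while rejecting those in between. Even without base payments, a mechanism might therefore try to offer a penalty that falls in a gap of the rivals' acceptance sets. The next theorem rules this out.

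\begin{theorem}[Uniqueness of 2BPB]\label{thm:unique}
An admissible mechanism whose base payments are always zero agrees almost everywhere with 2BPB.
\end{theorem}

\begin{proof}
Consider a sound state, and let $c=(z,y)$ and $c'=(z',y')$ be contracts in $C$ with $z'+y'\le a:=z+y$. We show that $c$ outranks $c'$. Given $j$, choose $j'$ with $\rho_{j'}\le1/j$, and let $f=g_{(0,a),j'}$. By Lemma~\ref{lem:test}(i), $f$ accepts $c'$, and it accepts $(s,0)$ for all $s\le a$.

By \eqref{eq:clones}, against almost every ladder over $f$ with shifts below $1/j'$, the menu contains a contract $(s,0)$ that $f+1/j'$ accepts. By Lemma~\ref{lem:basic}(ii), $f$ does not accept it. With Lemma~\ref{lem:test}(ii), this gives $a<s<a+1/j$. So $g_{c,j}$ accepts $(s,0)$ and beats the ladder, as required.

Thus the order by $z+y$, with ties broken in a fixed way, is valid at every sound state. By the proof of Theorem~\ref{thm:main}, the mechanism agrees with the two-bid mechanism for this order. A type that accepts $(z,y)$ also accepts $(z+y,0)$. Its first bid is therefore $\sup\{z+y:(z,y)\in A(u)\}=b(u)$, which equals $z^0(u)$ almost everywhere by Example~\ref{ex:known}.

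So the highest bidder in 2BPB wins. If $p$ is the second highest bid, her contract is a favorite in $\{(z,y):z+y\ge p\}$. It has zero base payment, so its penalty maximizes $u(z)$ over $z\ge p$.
\end{proof}

\begin{theorem}[Penalties require a second bid]\label{thm:onebid}
Suppose that, in an admissible mechanism, the contract of the assigned agent never depends on her own report. Then the mechanism agrees almost everywhere with the second price auction.
\end{theorem}

\begin{proof}
Every menu has at most one contract. We work at the initial state, and first show that each $c=(z,y)\in\Q_+^2$ with $z>0$ is unavailable almost everywhere.

Let $h=g_{(0,0),j}$, with $j$ so large that $h+1/j$ accepts only penalties below $z/2$. Let $f=g_{c,j'}$ and $\sigma=1/j'$, with $j'\ge j$ so large that each contract accepted by $f+\sigma$ is accepted by $h$ or has a penalty above $z/2$. Both choices are possible by Lemma~\ref{lem:test}(ii), and they give
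\begin{equation}\label{eq:disjoint}
A(h+\sigma)\cap A(f+\sigma)\subseteq A(h).
\end{equation}
A \emph{$k$-list} consists of $k$ shifts of $f$ and $n-1-k$ shifts of $h$, all by less than $\sigma$. We show by induction on $k$ that $h+\sigma$ beats almost every $k$-list. For $k=0$ this is \eqref{eq:clones}.

Suppose that it holds for some $k\le n-2$. Against a.e.\ $k$-list, the only contract in the menu is accepted by $h+\sigma$. It is not accepted by $h$, by Lemma~\ref{lem:basic}(ii), because the list contains a shift of $h$. By \eqref{eq:disjoint}, $f+\sigma$ loses against a.e.\ $k$-list.

Now add to a $(k+1)$-list one more shift of $h$, by an amount below $\sigma$ and above all the other shifts. In this profile each shift of $f$ faces a $k$-list, and so loses almost everywhere. The smaller shifts of $h$ lose by Lemma~\ref{lem:basic}(ii). By Lemma~\ref{lem:basic}(iii), the added agent wins almost everywhere. This completes the induction.

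The case $k=n-1$ and Lemma~\ref{lem:ladder} show that $f$ loses against a.e.\ list whose members cover $h+1/j$. Every type covers $g_{(0,0),j}+1/j$ for large $j$. So $c$ is unavailable against almost every list. By Lemma~\ref{lem:basic}(i), almost every menu contains no positive penalty.

At almost every profile, then, the winner accepts a contract $(0,y)$ that no rival accepts. She has the highest value $u(0)$, and $y$ is at least the highest value $p$ among her rivals $S$. Conversely, for a.e.\ $S$, every rational $a>p$ and every $j$, almost every shift of $g_{(0,a),j}$ wins against $S$, since it has the highest value. Hence $y\le g_{(0,a),j}(0)=a+1/j$. It follows that $y=p$.
\end{proof}

\subsection{Discussion}

The contingent payment mechanisms of~\cite{MMPZ} use penalties, are truthful for rational agents, and set the winner's contract from the losing bids alone. The failure of CSP under present bias is shown by an example in~\cite{MMPW}. Theorem~\ref{thm:onebid} shows that, under our axioms, no other rule for setting the contract from the losers' reports can avoid this failure while still using penalties. This holds even if the rule sees their entire types.

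The results have four limits. First, they say nothing about a null set of profiles, which includes ties. Second, they say nothing about irregular types. An agent with $u(0)=0$ is indifferent to a free reservation that she expects never to use, so assigning to her meets (P4) in name only. Third, the proofs use the richness of the regular type space, including large future values. A mechanism that need only be truthful on a parametric family is not covered. Fourth, the mechanism is deterministic and there is one resource. Both Lemma~\ref{lem:basic}(ii) and the parity count rely on having at most one winner.

\section{Conclusion}

For one resource and regular present-biased types, the admissible mechanisms are clock auctions, up to null sets. What is left to the designer is the order in which contracts are withdrawn, and how to revise it when an agent exits. Within this class, free attendance singles out 2BPB, and denying the winner a choice of terms singles out the second price auction.

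The main open direction is several identical resources. There, different winners could be served from different kinds of contract, so it is not clear that one clock suffices. It would also be useful to find the order of withdrawal that maximizes expected welfare or utilization for a given population of agents.

\end{document}
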